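# Communication lower bound for distributed variational inequalities without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how many bits $N$ agents must exchange to solve a variational inequality when each agent holds one component of the mapping and every bit sent is heard by all. For unconstrained affine problems with bounded condition number, $O(N\ln N)$ bits give any fixed accuracy if the mapping is monotone. We prove that this fails without monotonicity, even for orthogonal matrices. For every fixed $\varepsilon<1$, any randomized protocol needs $\Omega(N^{5/4}/\sqrt{\ln N})$ bits to reach relative error $\varepsilon$, even with unlimited local computation. Below this budget, its success probability on a uniformly random orthogonal matrix is exponentially small. The main tool is a new inequality comparing the rows of such a matrix with independent unit vectors. We do not know whether the exponent $5/4$ is optimal.

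**Keywords** Variational inequality · Distributed computation · Communication complexity · Nonmonotone mapping · Random orthogonal matrix

## 1 Introduction

Given a set $K\subset\mathbb R^N$ and a mapping $F:K\to\mathbb R^N$, the variational inequality $\mathrm{VI}(K,F)$ asks for a point $x^*\in K$ satisfying

$$(y-x^*)^{\mathrm T}F(x^*)\ge 0,\quad \forall\, y\in K. \tag{1}$$

Nash equilibrium problems and systems of equations are standard instances [1]. In both, the data are naturally split by components: agent $i$ knows $F_i$ and is responsible for $x_i$ [2].

Zhang, Tang, Tu and Hong [3] studied this model for strictly monotone mappings over time-varying unbalanced digraphs. They closed by asking for communication-efficient algorithms that do not need monotonicity. Such algorithms exist for monotone problems [4, 5], and iterations that only evaluate $F$ also tolerate a limited violation of monotonicity [6, 7]. In these iterations, an agent with a scalar decision contributes one number per step, and the number of steps does not grow with $N$.

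General nonlinear equilibrium and fixed point problems are known to need much communication [8, 9]. However, the hard instances hide a solution at the end of a long path and are difficult even for a centralized solver. They do not tell us whether monotonicity is needed for *distributing* a problem that is otherwise easy. The basic test case is $F(x)=Ax-b$ with a well-conditioned square matrix $A$.

Existing results do not settle this case. The quadratic lower bound in [10] concerns exact solutions and does not bound the condition number. The protocol for well-conditioned systems in [11, Appendix B] exchanges $O(N)$ numbers per agent in each iteration. Methods restricted to products with $A$ can need on the order of $N$ products on orthogonal matrices [12, 13], but an agent who knows a whole row may send any function of it. Lower bounds for arbitrary messages in distributed estimation [14] use conditional independence of the agents' data. In contrast, a square matrix with independent uniform rows is typically ill-conditioned. Finally, a proposed solution can be announced and checked with $O(N\ln N)$ bits, so a larger lower bound cannot come from the cost of verification.

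We give a negative answer in this test case. Our two contributions are the following.

- Every randomized protocol that solves all orthogonal systems to a fixed relative error $\varepsilon<1$, with one row per agent, sends $\Omega(N^{5/4}/\sqrt{\ln N})$ bits (Theorem 2). At bounded condition number and fixed accuracy, dropping monotonicity therefore raises the average load of an agent from logarithmic to polynomial in $N$. To our knowledge, no lower bound of order $N^{1+c}$ with $c>0$ was known in this regime.
- The rows of a random orthogonal matrix satisfy a near-independence inequality for all test functions whose ratio of maximum to minimum is suitably bounded (Theorem 1). In the range we need, it loses a factor $e^{cN}$ with $c$ as small as desired. The Brascamp–Lieb inequality on the orthogonal group [15] loses a superexponential factor there.

Section 2 collects the tools. Section 3 defines the model and gives the upper bound used for comparison. Section 4 proves the two theorems, Section 5 applies them to games and linear equations, and Section 6 concludes.

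## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for the all-one vector. All functions are Borel measurable.

### 2.1 Analysis on the sphere

Let $\sigma$ be the uniform probability measure on the unit sphere $S^{n-1}\subset\mathbb R^n$, with $n\ge3$, and let $\|\cdot\|_p$ be the norm of $L^p(\sigma)$. A *density* is a function $h\ge0$ with $\int h\,d\sigma=1$. If a density satisfies $h\le e^k$, then

$$\|h\|_{r/(r-1)}\le e^{k/r},\quad \forall\, r>1. \tag{2}$$

Let $h^{[d]}$ be the orthogonal projection of $h$ onto the spherical harmonics of degree $d$. A harmonic $q$ of degree two is a quadratic form with zero trace. Hence

$$\sum_{l=1}^n q(u_l)=0\quad\text{for every orthonormal basis }u_1,\dots,u_n. \tag{3}$$

The Radon transform $\mathcal Rf(u)$ is the average of $f$ over the great subsphere $S^{n-1}\cap u^\perp$. We use three known facts.

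**Lemma 1** *Let $Y$ be a spherical harmonic of degree $d$, and let $f\ge0$ be bounded.*

*(i) (Funk–Hecke formula [16]) $\mathcal RY=\lambda_dY$, where $\lambda_d=0$ for odd $d$ and*
$$\lambda_{2j}=(-1)^j\prod_{r=1}^j\frac{2r-1}{n+2r-3}.$$
*In particular, $|\lambda_{2j}|$ is nonincreasing in $j$, and $|\lambda_{2j}|\le(2j/n)^j$ for $j\ge1$.*

*(ii) (Hypercontractivity [17]) $\|Y\|_p\le(p-1)^{d/2}\|Y\|_2$ for $p\ge2$.*

*(iii) (Busemann's intersection inequality [18, 19]) $\|\mathcal Rf\|_n\le\|f\|_{n/(n-1)}$.*

Part (iii) is the usual geometric inequality applied to the star-shaped set with radial function $f^{1/(n-1)}$.

### 2.2 Random vectors

A *Haar frame* of $\mathbb R^n$ is the list of rows of a uniformly distributed orthogonal matrix. Given that one of its vectors equals $u$, the others form a Haar frame of $u^\perp$.

The even moments of a uniform vector on $S^{N-1}$ are bounded by those of a Gaussian vector with covariance $I/N$. Therefore

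$$\int e^{y^{\mathrm T}u}\,d\sigma(u)\le e^{\|y\|^2/(2N)},\quad\forall\, y\in\mathbb R^N. \tag{4}$$

**Lemma 2** *Let $A$ have independent uniform rows $a_1,\dots,a_N\in S^{N-1}$, and put $x=N^{-1/2}\sum_ia_i$. For $0<s\le1/4$,*

$$\mathbb E\,e^{sN(\|x\|^2-1)}\le e^{2s^2N},\qquad \mathbb E\,e^{N\|A\|^2/16}\le e^{2N}.$$

**Proof** By (4) and independence, $\mathbb Ee^{y^{\mathrm T}x}\le e^{\|y\|^2/(2N)}$. Substitute $y=\sqrt{2sN}\,\xi$ and average over a standard Gaussian vector $\xi$. This gives
$$\mathbb Ee^{sN\|x\|^2}\le(1-2s)^{-N/2}\le e^{sN+2s^2N}.$$

The same argument in one dimension gives $\mathbb Ee^{N(v^{\mathrm T}a_i)^2/4}\le\sqrt2$ for each unit vector $v$. Take a $1/2$-net of the sphere with at most $5^N$ points. Then $\|A\|\le2\max_v\|Av\|$, where $v$ ranges over the net. Hence $\mathbb Ee^{N\|A\|^2/16}\le5^N2^{N/2}\le e^{2N}$. □

## 3 Computing model and algorithm

There are $N$ agents, each with one scalar decision. We consider the following instances of (1).

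**Assumption 1** $K=\mathbb R^N$ and $F(x)=Ax-b$, where $\|A\|\le1$, $\|A^{-1}\|\le\kappa$ and $\|b\|=1$. Agent $i$ knows the row $a_i$ of $A$ and the entry $b_i$.

The departure from monotonicity is measured by the weak Minty condition [6].

**Assumption 2** For a given $\rho\ge0$, we have $x^{\mathrm T}Ax\ge-\rho\|Ax\|^2$ for all $x$.

Monotone mappings correspond to $\rho=0$. Every orthogonal matrix is allowed when $\kappa=\rho=1$.

In a *protocol*, the agents write bits on a public board. The bits written so far determine who writes next and when the protocol stops. Each bit may be any function of the writer's data, the board, and private or shared random coins. The final content $\Pi$ of the board is the *transcript*. The *cost* is the largest possible number of bits written.

At the end, agent $i$ computes a number $\hat x_i$ from its data, its coins and $\Pi$. It need not send this number. The output is *$\varepsilon$-accurate* if $\|\hat x-x^*\|\le\varepsilon\|x^*\|$.

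This model favors the agents, since computation, memory and relaying are free. Consider an algorithm over any prescribed sequence of digraphs, in which each agent sends one $s$-bit message to its out-neighbors in each of $T$ rounds. Writing all messages on the board turns it into a protocol of cost $NTs$. Thus a lower bound for protocols holds on every such network.

For $\rho<1$, we can use the relaxed proximal iteration, whose convergence in this range is known [7]. Put $\gamma=(1+\rho)/2$ and, starting from $x=0$, repeat

$$y=x-\gamma F(y),\qquad x^+=x-(\gamma-\rho)F(y). \tag{5}$$

**Lemma 3** *Fix $\kappa\ge1$, $0\le\rho<1$ and $\varepsilon>0$. Under Assumptions 1 and 2, a deterministic protocol of cost $O(N\ln N)$ is $\varepsilon$-accurate. The implied constant depends only on $\kappa,\rho,\varepsilon$.*

**Proof** Assumption 2 gives $F(y)^{\mathrm T}(x-x^*)\ge(\gamma-\rho)\|F(y)\|^2$. Assumption 1 gives $\|x-x^*\|\le(\kappa+1)\|F(y)\|$. Consequently,

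$$\|x^+-x^*\|^2\le\Big(1-\frac{(\gamma-\rho)^2}{(\kappa+1)^2}\Big)\|x-x^*\|^2.$$

The map $y\mapsto x-\gamma F(y)$ is a $\gamma$-contraction, and its fixed point satisfies $\|y-x\|\le\|x-x^*\|/(\gamma-\rho)$. We may therefore replace the implicit equation in (5) by a fixed number of iterations started at $x$. In total, some number $T=T(\kappa,\rho,\varepsilon)$ of evaluations of $F$ yields relative error $\varepsilon/2$.

For each evaluation, agent $i$ writes its component rounded to a multiple of $\eta/\sqrt N$, and all agents perform the same update. The evaluation error has norm at most $\eta$. Since $T$ does not depend on $N$ and $\|x^*\|\ge1$, a sufficiently small constant $\eta$ preserves $\varepsilon$-accuracy. All vectors stay bounded by a constant, so each number takes $O(\ln N)$ bits. □

## 4 Lower bound analysis

The hard instance is

$$A\ \text{uniformly distributed on the orthogonal group},\qquad b=N^{-1/2}\mathbf 1. \tag{6}$$

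Its unique solution is the unit vector $x^*=N^{-1/2}\sum_ia_i$.

We will compare a protocol on (6) with the same protocol run on independent rows. For independent rows, the probability of finding the direction of $\sum_ia_i$ is at most $e^{-cN}$. The comparison must therefore lose less than this factor.

For a bounded density $h$ on $S^{n-1}$, define

$$q_h=n\lambda_2h^{[2]},\qquad g_h=n(\mathcal Rh-1)-q_h. \tag{7}$$

The next lemma bounds both parts. The idea of combining Lemma 1(i) with hypercontractivity is due to Klartag and Regev [20]. We separate the quadratic part because (3) will cancel it.

**Lemma 4** *There is an absolute constant $C_1\ge1$ with the following property. Let $k,p$ be integers with $2\le k\le p\le\sqrt n/4$, and let $h\le e^k$ be a density on $S^{n-1}$. Outside a set of measure at most $3e^{-p}$,*

$$|q_h|\le C_1kp,\qquad |g_h|\le C_1k^2p^2/n.$$

**Proof** For $r\ge2$ and $j\ge1$, Hölder's inequality, (2) and Lemma 1(ii) give

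$$\|h^{[2j]}\|_2^2=\int h\,h^{[2j]}d\sigma\le e^{k/r}(r-1)^j\|h^{[2j]}\|_2 .$$

Choose $r=1+\max\{k,j\}/j$. Then $k/r\le j$, so $\|h^{[2j]}\|_2\le(e\max\{k,j\}/j)^j$. By Lemma 1(i) and (ii),

$$\|\lambda_{2j}h^{[2j]}\|_p\le\big(2ep\max\{k,j\}/n\big)^j. \tag{8}$$

For $j=1$, this says $\|q_h\|_p\le2ekp$. By Markov's inequality, $|q_h|\le2e^2kp$ outside a set of measure $e^{-p}$.

Next write $g_h=n\sum_{j\ge2}\lambda_{2j}h^{[2j]}=g'+g''$, where $g'$ contains the terms with $j\le p$. For these terms, $\max\{k,j\}\le\min\{p,kj\}$. Since $2ep^2/n\le1/2$, inequality (8) gives

$$\|g'\|_p\le n\Big(\frac{2ekp}{n}\Big)^2\sum_{j\ge2}j^22^{2-j}=88e^2\,\frac{k^2p^2}{n}.$$

Thus $|g'|\le88e^3k^2p^2/n$ outside a set of measure $e^{-p}$.

For $g''$ we use orthogonality. We have $n\ge64$, and hence $3p/n\le e^{-2}$. Therefore

$$\|g''\|_2\le n|\lambda_{2p+2}|\,\|h\|_2\le n(3p/n)^{p+1}e^{k/2}\le9e^2\,\frac{p^2}{n}\,e^{-p}.$$

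So $|g''|\le9e^2p^2/n$ outside a set of measure $e^{-2p}$. Taking the union of the three exceptional sets proves the lemma. □

Our first main result is the comparison inequality.

**Theorem 1** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $N\ge8$, let $k$ be an integer with $\ln N\le k\le c_0N^{1/4}$, and let $f_1,\dots,f_N:S^{N-1}\to[e^{-k},1]$. For a Haar frame $u_1,\dots,u_N$,*

$$\mathbb E\prod_{i=1}^Nf_i(u_i)\le\exp\big(C_0k^2\sqrt N\ln N\big)\prod_{i=1}^N\int f_i\,d\sigma. \tag{9}$$

**Proof** Take $c_0=C_1^{-1/2}$, so that $C_1k^2\le\sqrt N$. Put $n_0=\lceil32k\sqrt N\rceil$. If $n_0\ge N$, then (9) is immediate, because the left side is at most $1$ and the product of integrals is at least $e^{-kn_0}$. Assume from now on that $n_0<N$.

For $n_0\le n\le N$, let $\theta_n=1-n_0/n$. Let $\Lambda_n$ be the smallest constant such that

$$Z:=\mathbb E\prod_{i=1}^nf_i(u_i)\le\Lambda_nP^{\theta_n},\qquad P:=\prod_{i=1}^n\int f_i\,d\sigma,$$

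for all $f_i:S^{n-1}\to[e^{-k},1]$, where $(u_i)$ is a Haar frame of $\mathbb R^n$. Clearly $\Lambda_{n_0}\le1$. We bound $\Lambda_n$ by conditioning on one vector of the frame. If the frame contains an exceptional vector, we condition on that vector. This resembles the density-restoring step in lifting theorems [21].

*Step 1: conditioning on one vector.* Fix $n>n_0$ and write $\theta=\theta_{n-1}$. Define

$$h_i=f_i\Big/\int f_i\,d\sigma,\qquad h=\frac1n\sum_{i=1}^nh_i .$$

These are densities bounded by $e^k$. Let $q=q_h$ and $g=g_h$. Put

$$H=\lfloor n/(4\sqrt N)\rfloor,\qquad t_p=C_1k^2p^2/n .$$

Our choices give

$$8k\le H\le\sqrt n/4,\qquad Hn_0/n\ge4k,\qquad t_p\le p/4\ \text{ for }1\le p\le H. \tag{10}$$

By Lemma 4, the exceptional set $E=\{g>t_H\}$ has measure at most $3e^{-H}$.

Given $u_l=u$, the other vectors form a Haar frame of $u^\perp$, and the mean of $f_i$ on the unit sphere of $u^\perp$ is $\mathcal Rf_i(u)$. Apply the definition of $\Lambda_{n-1}$ there, and use $\int f_l\,d\sigma\le(\int f_l\,d\sigma)^\theta$. We obtain

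$$\mathbb E\Big[\prod_if_i(u_i)\,\Big|\,u_l=u\Big]\le\Lambda_{n-1}P^\theta G_l(u),\qquad G_l:=h_l\prod_{i\ne l}(\mathcal Rh_i)^\theta. \tag{11}$$

Every orthonormal basis satisfies

$$1\le\sum_{l=1}^n1_E(u_l)+\frac1n\sum_{l=1}^n1_{E^c}(u_l)\,e^{-\theta q(u_l)}. \tag{12}$$

This is clear if some $u_l$ lies in $E$. Otherwise it follows from (3) and convexity of the exponential. Multiply (12) by $\prod_if_i(u_i)$, take expectations, and apply (11) to each term. This yields

$$Z\le\Lambda_{n-1}P^\theta(\Delta_1+\Delta_2), \tag{13}$$

where

$$\Delta_1=\sum_l\int_EG_l\,d\sigma,\qquad \Delta_2=\frac1n\sum_l\int_{E^c}e^{-\theta q}G_l\,d\sigma .$$

*Step 2: the exceptional set.* Lemma 1(iii) and (2) give $\|\mathcal Rh_i\|_n\le e^{k/n}$. Also, $1-(n-1)\theta/n=(n_0+1)/n$. By Hölder's inequality and (10),

$$\int_EG_l\,d\sigma\le e^k\,\sigma(E)^{(n_0+1)/n}\prod_{i\ne l}\|\mathcal Rh_i\|_n^\theta\le3e^{2k-Hn_0/n}\le3e^{-2k}.$$

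Since $e^{-k}\le1/n$, we have $\Delta_1\le3/n$.

*Step 3: the remaining set.* The inequality $y\le e^{y-1}$ and (7) imply

$$\prod_{i\ne l}\mathcal Rh_i\le\exp\big(q+g+1-\mathcal Rh_l\big).$$

The quadratic term therefore cancels in $\Delta_2$, leaving

$$\Delta_2\le\int_{E^c}w\,e^{\theta g}\,d\sigma,\qquad w:=\frac1n\sum_lh_l\,e^{\theta(1-\mathcal Rh_l)}\le e^{k+1}.$$

Apply Lemma 4 to each $h_l$ with $p=4k$. As $k^2\le n$, it gives $|\mathcal Rh_l-1|\le20C_1k^2/n$ outside a set of measure $3e^{-4k}$. Hence

$$\int w\,d\sigma\le e^{20C_1k^2/n}+3e^{1-3k}.$$

Split $E^c$ into $\{g\le t_{4k}\}$ and the sets $\{t_p<g\le t_{p+1}\}$ with $4k\le p<H$. By Lemma 4, the set with index $p$ has measure at most $3e^{-p}$. By (10), $g\le p/2$ on it. Therefore

$$\Delta_2\le e^{16C_1k^4/n}\big(e^{20C_1k^2/n}+3e^{1-3k}\big)+3e^{k+1}\sum_{p\ge4k}e^{-p/2}.$$

The last term is at most $21e^{-k}\le21/n$. Together with Step 2, this gives $\Delta_1+\Delta_2\le e^{C_2k^4/n}$ for an absolute constant $C_2$.

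*Step 4: summing the losses.* Since $P\ge e^{-nk}$ and $\theta_n-\theta=n_0/(n(n-1))$, we have $P^\theta\le P^{\theta_n}e^{kn_0/(n-1)}$. Thus (13) gives

$$\ln\Lambda_n\le\ln\Lambda_{n-1}+\frac{C_2k^4+kn_0}{n-1}.$$

It follows that $\ln\Lambda_N\le(C_2k^4+kn_0)\ln N$. At $n=N$ we also have $P^{\theta_N}\le e^{kn_0}P$. Finally, $k^4\le k^2\sqrt N$ and $kn_0\le33k^2\sqrt N$. These bounds imply (9). □

**Remark 1** The inequality in [15] bounds the left side of (9) by $\prod_i\|f_i\|_2$. It gives the factor $e^{kN/2}$ in place of the factor in (9). Some restriction on the $f_i$ is necessary for any comparison with $\prod_i\int f_i\,d\sigma$. If $f_1$ concentrates near a vector and the other functions concentrate near its orthogonal complement, the ratio is unbounded.

We now treat protocols in which no agent writes much.

**Lemma 5** *For each $\alpha\in(0,1)$, there is $c_1>0$ such that the following holds for all sufficiently large $N$. Suppose each agent writes at most $B\le c_1N^{1/4}/\sqrt{\ln N}$ bits. Let $v$ be a unit vector determined by the transcript and the shared coins. On the instance (6),*

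$$\mathbb P(v^{\mathrm T}x^*\ge\alpha)\le e^{-c_1N}.$$

**Proof** Fix the shared coins. Extend the protocol and $v$ arbitrarily to all boards and unit rows, stopping before any agent exceeds $B$ bits.

Modify the protocol so that each agent, independently with probability $1/N$, ignores its data and writes only fair random bits. With probability at least $1/4$, no agent does so. The original success probability is thus at most four times the modified one.

For a transcript $\pi$, let $f_{i,\pi}(a)$ be the probability that agent $i$, holding $a$, writes all its bits of $\pi$ when shown the preceding parts of $\pi$. The private coins are independent. Hence, for arbitrary unit rows,

$$\mathbb P(\Pi=\pi\mid A)=\prod_{i=1}^Nf_{i,\pi}(a_i),\qquad e^{-k}\le f_{i,\pi}\le1, \tag{14}$$

where $k=\lceil B\ln2+\ln N\rceil$. For large $N$, Theorem 1 applies with $k+1$ in place of $k$. Write $\Delta=C_0(k+1)^2\sqrt N\ln N$.

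*Step 1: independent rows.* Let $\mathbb Q$ be the law of the modified protocol when the rows are independent and uniform on the sphere. By (14), under $\mathbb Q$ the rows remain independent given $\Pi$, with densities at most $e^k$. Put

$$x=N^{-1/2}\sum_ia_i,\qquad m_i=\mathbb E_{\mathbb Q}[a_i\mid\Pi],\qquad m=\mathbb E_{\mathbb Q}[x\mid\Pi].$$

Jensen's inequality and (4) give $y^{\mathrm T}m_i\le k+\|y\|^2/(2N)$ for every $y$. Taking $y=Nm_i$ yields $\|m_i\|^2\le2k/N$. Conditional independence now gives

$$\mathbb E_{\mathbb Q}[\|x\|^2\mid\Pi]=1+\|m\|^2-\frac1N\sum_i\|m_i\|^2\ge1+\|m\|^2-\frac{2k}N .$$

By conditional Jensen and Lemma 2, for $0<s\le1/4$,

$$\mathbb E_{\mathbb Q}\,e^{sN\|m\|^2}\le e^{k+2s^2N},\qquad \mathbb E_{\mathbb Q}\exp\Big(\frac N{16}\mathbb E_{\mathbb Q}[\|A\|^2\mid\Pi]\Big)\le e^{2N}.$$

Call a transcript *typical* if $\|m\|\le\alpha/4$ and $\mathbb E_{\mathbb Q}[\|A\|^2\mid\Pi]\le48$. Markov's inequality, with $s=\alpha^2/64$, bounds the $\mathbb Q$-probability of the other transcripts by $e^{k-\alpha^4N/2048}+e^{-N}$.

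Let $\mathbb P$ now denote the law of the modified protocol on (6). Theorem 1 and (14) give $\mathbb P(\Pi=\pi)\le e^\Delta\mathbb Q(\Pi=\pi)$ for every $\pi$. Therefore

$$\mathbb P(\Pi\text{ is not typical})\le e^\Delta\big(e^{k-\alpha^4N/2048}+e^{-N}\big). \tag{15}$$

*Step 2: typical transcripts.* Fix a typical $\pi$, and put $v=v(\pi)$ and $z_i=\sqrt N\,v^{\mathrm T}a_i$. Then

$$\sum_iz_i=Nv^{\mathrm T}x,\qquad \sum_iz_i^2=N\|Av\|^2 .$$

Let $M=48/\alpha$, and let $\phi$ be the projection of $\mathbb R$ onto $[-M,M]$. Since $|z-\phi(z)|\le z^2/(4M)$, typicality implies

$$\sum_i\mathbb E_{\mathbb Q}[\phi(z_i)\mid\Pi=\pi]\le\frac{\alpha N}4+\frac{12N}M=\frac{\alpha N}2 .$$

Take $t=\alpha/(4M^2)$. Hoeffding's lemma gives

$$\prod_i\mathbb E_{\mathbb Q}[e^{t\phi(z_i)}\mid\Pi=\pi]\le\exp\big(t\alpha N/2+t^2M^2N/2\big). \tag{16}$$

If $A$ is orthogonal, then $x=x^*$ and $\sum_iz_i^2=N$. In that case, $v^{\mathrm T}x^*\ge\alpha$ implies $\sum_i\phi(z_i)\ge3\alpha N/4$.

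The functions $f_{i,\pi}e^{t(\phi(z_i)-M)}$ take values in $[e^{-k-1},1]$. Applying Theorem 1 to them and using (16), we obtain

$$\begin{aligned}\mathbb P(\Pi=\pi,\ v^{\mathrm T}x^*\ge\alpha)&\le e^{-3t\alpha N/4}\,\mathbb E_{\mathbb P}\prod_if_{i,\pi}(a_i)e^{t\phi(z_i)}\\&\le\exp\Big(\Delta-\frac{\alpha^2N}{32M^2}\Big)\,\mathbb Q(\Pi=\pi).\end{aligned}$$

Sum over typical transcripts and add (15). The original protocol thus has success probability at most

$$12\exp\big(\Delta+k-10^{-5}\alpha^4N\big).$$

For an absolute constant $C_3$, we have $\Delta+k\le C_3(c_1^2N+\sqrt N\ln^3N)$. Choose $c_1>0$ with $C_3c_1^2+2c_1\le10^{-5}\alpha^4$. The bound is then at most $e^{-c_1N}$ for large $N$. □

Our second main result removes the restriction on individual agents. A protocol may decide during its run which agents write the most.

**Theorem 2** *For every $\varepsilon\in(0,1)$, there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. On the instance (6), every randomized protocol of cost at most*

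$$c\,N^{5/4}/\sqrt{\ln N}$$

*is $\varepsilon$-accurate with probability at most $e^{-cN}$. In particular, a protocol that is $\varepsilon$-accurate with probability at least $1/2$ for every orthogonal $A$ has cost $\Omega(N^{5/4}/\sqrt{\ln N})$.*

**Proof** Put $\alpha=\sqrt{1-\varepsilon^2}/4$, and take $c_1$ from Lemma 5. Choose $0<\delta\le\alpha^2$ with $\delta\ln(e/\delta)\le c_1/4$. Set

$$B=\frac{c_1N^{1/4}}{2\sqrt{\ln N}},\qquad c=\frac{\delta c_1}4 .$$

The given protocol has cost at most $\delta NB/2$.

Append a final phase in which agent $i$ projects $\hat x_i$ onto $[-1,1]$, rounds it to a multiple of $1/N$, and writes it down. This adds $O(N\ln N)$ bits, so the total cost is at most $\delta NB$ for large $N$. Let $\tilde x$ be the written vector and let $v=\tilde x/\|\tilde x\|$, with an arbitrary unit vector if $\tilde x=0$.

If the output is $\varepsilon$-accurate, then $\|\tilde x-x^*\|\le\varepsilon+N^{-1/2}$. Since $\|x^*\|=1$, for large $N$ this implies

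$$v^{\mathrm T}x^*\ge\sqrt{1-(\varepsilon+N^{-1/2})^2}\ge2\alpha .$$

In every run, at most $\lfloor\delta N\rfloor$ agents write more than $B$ bits. For each set $\mathcal H$ of $\lfloor\delta N\rfloor$ agents, let $\mathcal E_{\mathcal H}$ be the event that $v^{\mathrm T}x^*\ge2\alpha$ and no agent outside $\mathcal H$ writes more than $B$ bits. These events cover all $\varepsilon$-accurate runs.

Fix $\mathcal H$, and condition on the shared coins and on the rows and private coins of its members. Their bits become functions of the preceding board. The other $N'=N-|\mathcal H|\ge N/2$ rows form a Haar frame of a now fixed subspace $V$ of dimension $N'$. Stop the run before any of these $N'$ agents exceeds $B$ bits. Since $B\le c_1(N')^{1/4}/\sqrt{\ln N'}$, Lemma 5 applies to the resulting protocol in $V$.

Write

$$x^*=\sqrt{N'/N}\,x'+x'',\qquad x'=\frac1{\sqrt{N'}}\sum_{i\notin\mathcal H}a_i .$$

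Then $\|x''\|\le\sqrt\delta\le\alpha$, so $v^{\mathrm T}x'\ge\alpha$ on $\mathcal E_{\mathcal H}$. The normalized projection of $v$ onto $V$ satisfies the same inequality. Lemma 5 therefore gives $\mathbb P(\mathcal E_{\mathcal H})\le e^{-c_1N/2}$.

There are at most $e^{\delta\ln(e/\delta)N}\le e^{c_1N/4}$ choices of $\mathcal H$. By the union bound, the success probability is at most $e^{-c_1N/4}\le e^{-cN}$. The last assertion follows by averaging over $A$. □

**Remark 2** Lemma 3 and Theorem 2 locate a threshold. Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. Under Assumptions 1 and 2, $O(\ln N)$ bits per agent suffice for every fixed $\rho<1$. For every $\rho\ge1$, the worst case requires an average of $\Omega(N^{1/4}/\sqrt{\ln N})$ bits per agent. Hence the range $\rho<1$ reached in [7] cannot be enlarged by any protocol with polylogarithmic load per agent.

## 5 Comparative discussion

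We now return to the two applications considered in [3].

### 5.1 Nash equilibrium seeking

Consider $N$ players with strategies in $\mathbb R$ and private costs

$$J_i(x)=\tfrac12M_{ii}x_i^2+x_i\sum_{j\ne i}M_{ij}x_j-N^{-1/2}x_i. \tag{17}$$

If $M$ is nonsingular with positive diagonal, the unique Nash equilibrium is $M^{-1}b$, where $b=N^{-1/2}\mathbf 1$.

**Corollary 1** *Consider the games (17) with $M_{ii}\ge1/8$ for all $i$ and with all singular values of $M$ in $[3/4,5/4]$. Suppose a protocol finds the equilibrium of each such game to relative error $1/4$ with probability at least $1/2$. Then its cost is $\Omega(N^{5/4}/\sqrt{\ln N})$.*

**Proof** Given (6), the agents form $M=A+I/4$ without communication. Its singular values lie in $[3/4,5/4]$. By (4), its diagonal entries are all at least $1/8$ with probability at least $1-Ne^{-N/128}$.

The equilibrium $x^G$ satisfies $x^G+A^{\mathrm T}x^G/4=x^*$. Hence $\|x^G\|\le4/3$ and $\|x^G-x^*\|\le1/3$. An output with relative error $1/4$ is therefore within $2/3$ of $x^*$. Apply Theorem 2 with $\varepsilon=2/3$. □

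The monotone games in the same class are solved with $O(N\ln N)$ bits, by Lemma 3 after rescaling. Thus strong convexity of each cost in its own strategy, uniqueness of the equilibrium and good conditioning do not together replace monotonicity. Unlike the instances in [8, 9], these games are solved centrally by one linear solve.

### 5.2 Large-scale linear equations

The simulation described in Section 3 turns Theorem 2 into a bound on rounds.

**Corollary 2** *Fix $\varepsilon\in(0,1)$ and any sequence of digraphs on $N$ agents. Suppose each agent holds one equation and sends one $s$-bit message to its out-neighbors per round. An algorithm that solves every orthogonal system to relative error $\varepsilon$, with probability at least $1/2$, needs*

$$\Omega\Big(\frac{N^{1/4}}{s\sqrt{\ln N}}\Big)$$

*rounds. This holds even if every graph is complete and each agent outputs only its own coordinate.*

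For complete graphs and $s=O(\ln N)$, this is the broadcast congested clique. In that model, Laplacian systems can be solved in polylogarithmically many rounds [22]. Corollary 2 excludes such a bound for general systems, even at condition number one.

The matrix–vector bounds in [12, 13] are quantitatively stronger, but they restrict how the matrix is accessed. Corollary 2 also covers quantized row-projection and least-squares methods, sketching, and arbitrary nonlinear encodings. It does not cover messages of infinite precision. The upper bound in Lemma 3 uses the public board, and a sparse network would add the cost of relaying.

## 6 Conclusion

With one component of the mapping per agent, unconstrained affine variational inequalities of condition number one require $\Omega(N^{5/4}/\sqrt{\ln N})$ broadcast bits for any fixed relative error below one. Monotone affine problems of bounded condition number require only $O(N\ln N)$ bits. The communication efficiency available under monotonicity therefore cannot be retained for general mappings.

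We have not determined the exact complexity. Writing down rounded copies of all rows costs $O(N^2\ln N)$ bits, and we conjecture that the correct exponent is $2$.
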